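# The Collusion Threshold in Query Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the auditing of sum queries over $n$ real values when at most $c$ users pool their answers and no value may be fully disclosed. For $T$ uniformly random queries, where $n^3\le T\le 2^{n^{1-\gamma}}$ and $\gamma>0$ is fixed, we show that utility collapses at a threshold. We locate it within constant factors at $c=n\log n/\log T$. Below the threshold, every query can be answered, provided no user poses more than $n/(2c)$ of them. Above it, no auditor can answer more than a $(1+o(1))\sqrt{2/(\pi n)}$ fraction, which is attainable even if all users collude. For auditors that decide from the query alone, $O(\log^3 n)$ colluders restrict utility exactly as much as universal collusion does. Perturbation has no such collapse. For any fixed workload of linear queries on unbounded data, one query per user, we determine the optimal error of differential privacy against $c$ colluders, up to a factor that depends only on the privacy parameter $\delta$.

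## 1. INTRODUCTION

A statistical database answers aggregate questions about its records and is expected to give away none of the records themselves. An auditor enforces this by refusing some queries and answering the rest exactly. Suppose that a hospital opens its billing data to outside researchers. One researcher obtains the total cost for a ward, and another obtains the total for the same ward less one patient. Neither can compute that patient's bill, but together they can.

The usual defense is to treat all users as one. Nabar, Marthi, Kenthapadi, Mishra and Motwani [19] measured the utility that remains. On uniformly random sum queries over $n$ values, the standard auditor is expected to issue its first denial after $\Theta(n)$ queries, and all users must share this allowance. They suggested that assuming universal collusion may cause many needless denials, observed that work on perturbation makes the same assumption, and left the collusion problem open.

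We study the problem in their model. The administrator assumes that at most $c$ users will pool their answers, but does not know which ones. How much utility does this assumption buy? One might expect a gradual trade-off, since an auditor facing bounded coalitions has much more freedom. For example, it may release answers that together determine the entire database. We show that the benefit is total up to a threshold and vanishes within a constant factor of it. Our results are as follows.

- In Section 3 we consider $T$ uniformly random queries, with $n^3\le T\le 2^{n^{1-\gamma}}$. If $c$ is a small multiple of $n\log n/\log T$ and each user poses at most $n/(2c)$ queries, all of them can be answered. If $c$ is a large multiple, no auditor does asymptotically better than one that guards against all users at once. Answering any constant fraction of the queries then exposes all but $O(1)$ individuals, each to some coalition of $c$ users.

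- In Section 4 we consider stateless auditors, which decide from the query alone. Their optimal utility against $O(\log^3 n)$ colluders equals the classical optimum against everyone. Against $\log n/\log\log n$ colluders with one query each, it is much larger.

- In Section 5 we characterize the optimal error of perturbation against $c$ colluders, for fixed linear workloads with one query per user and unbounded data. This error changes gradually with $c$.

Our impossibility results for auditing hold even if the auditor sees all queries in advance, inspects the data and has unlimited time. They show that a compromising coalition exists, but they do not give an efficient way to find it.

Section 2 covers earlier work and definitions, and Section 6 lists open questions.

## 2. BACKGROUND

### 2.1 Related Work

Chin and Özsoyoğlu [5] gave the linear-algebraic auditor for sum queries. Kenthapadi, Mishra and Nissim [15] introduced simulatable auditors, whose denials leak nothing. Miller, Roberts and Simpson [18] proved that at most $\binom n{\lfloor n/2\rfloor}$ of the $2^n$ sum queries can be answered without compromise. Griggs [12] connected this to Erdős's bound [11] for the Littlewood–Offord problem, and Ahlswede and Aydinian [1] treat stronger notions of compromise. In all these results, as in [19], the attacker holds every answer. The upper bounds start from a nonzero vector orthogonal to all answered queries. Under bounded collusion no such vector need exist.

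Denning, Denning and Schwartz [6] showed that restrictions on query size are defeated by a few queries built from a *tracker*. Dobkin, Jones and Lipton [7] studied how many queries defeat restrictions on overlap. Those attacks address particular rules. Section 4 shows that a short attack exists against every stateless rule that exceeds the bound of [18].

On the perturbation side, Dwork, Naor and Vadhan [8] proved worst-case limits for stateless mechanisms, and Zhang and He [21] account for privacy across analysts who may collude. Edmonds, Nikolov and Ullman [10] characterized central and non-interactive local differential privacy by factorization norms. Section 5 adapts their approach to coalitions.

Our proofs borrow sample compression [17], an entropy inequality of Kaimanovich and Vershik [14], Kleitman's induction [16, 13] and Chang's covering argument [4]. Over finite fields, writing vectors as short combinations from a dense set is a familiar use of Bogolyubov's lemma; see [2]. We need such combinations over the reals, drawn from an arbitrary part of a sparse sample of 0–1 vectors.

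### 2.2 Preliminaries

Logarithms are to base 2, and $[L]=\{0,\dots,L-1\}$. We write $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer, and $\mu$ for the uniform distribution on $\{0,1\}^n$.

**Full Disclosure:** The dataset is $x\in\mathbb R^n$. A sum query is a vector $q\in\{0,1\}^n$, and its answer is $q\cdot x$. A set of answers determines $x_i$ if and only if the unit vector $e_i$ lies in the span of the queries [5].

**Coalitions:** Each query belongs to one user. Individual $i$ is *$c$-safe* if the answered queries of no $c$ users span $e_i$.

Let $F$ be the family of answered queries, counted with multiplicity. Define $\mathrm{cost}(v)$ to be the least number of members of $F$ whose span contains $v$, or $\infty$ if $v\notin\mathrm{span}\,F$. Cost is subadditive and is unchanged by nonzero scaling. If $i$ is $c$-safe then $\mathrm{cost}(e_i)>c$. The converse holds when each user has one query.

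*Example:* Suppose that exactly the queries of even size are answered. No two answers determine a value, but $x_1+x_2$, $x_2+x_3$ and $x_1+x_3$ do. Every $e_i$ has cost 3.

**The Balanced Auditor:** Put $\sigma_m=2^{-m}\binom m{\lfloor m/2\rfloor}$. Then
$$\frac1{2\sqrt m}\le\sigma_m\le\frac1{\sqrt{m+1}},\qquad \sigma_m\sim\sqrt{\frac2{\pi m}}.$$
Erdős [11] proved that if $z\in\mathbb R^m$ has no zero entry, then at most a $\sigma_m$ fraction of $\{0,1\}^m$ is orthogonal to $z$.

To protect $m$ chosen individuals, let $z$ equal $+1$ on $\lceil m/2\rceil$ of them, $-1$ on the rest of them, and $0$ elsewhere. The balanced auditor answers $q$ if and only if $z\cdot q=0$. It answers a $\sigma_m$ fraction of all queries. Since $x$ and $x+z$ give the same answers, it protects the chosen individuals from all users together.

**Random Queries:** As in [19], the queries $q_1,\dots,q_T$ are independent with distribution $\mu$. Their assignment to users is fixed beforehand. Whenever the queries are random, we take $n$ to be sufficiently large.

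**Lemma 1.** *Let $T\ge n^3$, and fix a collection of at most $2^{T/n^{5/4}}$ subsets of $\{0,1\}^n$. With probability $1-o(1)$, every set $G$ in the collection contains at most $(\mu(G)+n^{-5/8})T$ of the queries.*

*Proof.* By Hoeffding's inequality, each set fails with probability at most $\exp(-2T/n^{5/4})$. Take a union bound. ∎

**Patches:** An *$(L,d,r)$-patch* for $F$ is a set $A\subseteq[L]^n$ such that
$$|A|\ge2^{-d}L^n\qquad\text{and}\qquad \mathrm{cost}(a-a')\le r\ \text{ for all }a,a'\in A.$$
We call $d$ its *deficit* and $r$ its *cost*. A patch fills a substantial part of a large box, yet the difference of any two of its points can be evaluated on $x$ by a small coalition.

## 3. AUDITING AGAINST COALITIONS

Let
$$c^*=\frac{n\log n}{\log T}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1)$, and let $n^3\le T\le2^{n^{1-\gamma}}$. Each statement below holds with probability $1-o(1)$ over $T$ uniformly random queries.*

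*(a) If $1\le c\le\gamma c^*/16$ and no user has more than $n/(2c)$ queries, then every individual is $c$-safe when all $T$ queries are answered.*

*(b) If $c\ge Cc^*/\gamma^2$, then for every $m\ge1$, every subfamily $F$ of the queries that leaves $m$ individuals $c$-safe satisfies*
$$|F|\le(1+o(1))\,\sigma_mT.$$

*The $o(1)$ terms depend only on $n$ and $\gamma$.*

Consider the auditor that denies a query just when its answer would let some $c$ users determine a value. This auditor is online and simulatable, and in case (a) it never denies. The limit on queries per user has the right order, because $O(n)$ random queries already cause disclosure [19].

The bound in (b) is attained asymptotically by the balanced auditor. For $m=n$ it is $(1+o(1))T\sqrt{2/(\pi n)}$. For $m=1$ it says that protecting even one person requires denying about half of the queries.

### 3.1 Small Coalitions

We use the standard method of exposing a basis and applying Erdős's bound to the remaining vectors.

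*Proof of Theorem 1(a).* Call a set of queries *bad* if some $e_i$ is a combination of them in which every coefficient is nonzero. A compromising coalition holds a bad set of size $j\le n/2$.

Write $j$ given queries as the rows of a matrix. If they are bad, then every column other than column $i$ is orthogonal to one vector of $\mathbb R^j$ with no zero entry. Some $j-1$ of these columns span all of them, and this span contains at most a $\sigma_j$ fraction of $\{0,1\}^j$. Condition on those $j-1$ columns, and sum over their positions and over $i$. The probability that the set is bad is at most
$$n\binom{n-1}{j-1}\sigma_j^{\,n-j}\le n\binom{n-1}{j-1}(j+1)^{-n/4}.\tag1$$

Let $c_0=\gamma c^*/16$. Then $c_0\ge n^\gamma$, so $T^{c_0}=n^{\gamma n/16}\le c_0^{\,n/16}$.

Suppose that $j\le c_0$. Since $j/\log(j+1)$ is increasing, we have $T^j\le(j+1)^{n/16}$. There are at most $T^j$ sets of size $j$, and $n\binom{n-1}{j-1}\le T^j$. By (1), these sets contribute at most $(j+1)^{-n/8}\le2^{-n/8}$.

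Suppose that $j>c_0$. The number of sets held by $c$ users is at most $T^c2^{n/2}\le(j+1)^{n/16}2^{n/2}$. By (1), they contribute at most $n2^{3n/2}(j+1)^{-3n/16}$. This is below $2^{-n}$ because $j>n^\gamma$.

Summing over $j$ gives $o(1)$. ∎

### 3.2 Large Coalitions

Part (b) takes three steps. We first show that every large subfamily has a patch of cost $O(c^*)$ and polylogarithmic deficit. From the patch we obtain an approximate linear equation modulo 1 that nearly all answered queries satisfy. This replaces the orthogonal vector of the classical argument. Finally, we count the solutions of the equation.

**Building a patch:** The vectors $\sum_j2^jq^{(j)}$ with $q^{(j)}\in F$ would form a good patch if $F$ were dense in $\{0,1\}^n$. Our $F$ may be exponentially sparse. We therefore grow a set by adding multiples of queries until growth stalls. The queries that fail to enlarge the set form a collection with a short description. This collection contains $F$, so Lemma 1 forces it to be dense, and that in turn forces the set to be dense in a smaller box. Algorithm 1 gives one phase of this process. Throughout, $b=\lceil\log n\rceil$.

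> **Algorithm 1: One phase**
>
> Input: $F$, a patch $A\subseteq[L]^n$ with $L$ a power of 2, and a parameter $g$.
>
> 1. Let $L'=L/2^{b+1}$, $\ell'=\log L'$ and $M=n2^{g+1}$.
> 2. For each $j=0,\dots,\ell'-1$, set $F_j=\emptyset$. While $|F_j|<M$ and some $q\in F$ satisfies $|(A+2^jq)\setminus(A+2^jF_j)|>|A|/n$, add $q$ to $F_j$.
> 3. If $|F_j|\ge M$ for some $j$, replace $A$ by $A+2^jF_j$ and return to step 2.
> 4. Choose a translate of $[L']^n$ containing as many points of $A$ as possible. Output these points, shifted into $[L']^n$.

**Lemma 2.** *Let $n^{20}\le T\le2^n$, $R=2n/\log T$ and $p=\lceil\log n/\log R\rceil$. With probability $1-o(1)$, every subfamily $F$ with $|F|\ge T/(4\sqrt n)$ has an $(L,d,r)$-patch with*
$$L\ge n^7,\qquad d=O(p\log^2n),\qquad r=O(p^2c^*).$$

*Proof.* Put $\ell=p(b+1)+7b$ and $g_h=n/R^h+b$. Start from $A=\{0\}\subseteq[2^\ell]^n$ and run $p$ phases, using $g=g_h$ in phase $h$. We show by induction that after phase $h$ the deficit is at most $4\ell g_h$ and the cost is at most $8\ell Rh$. For $h=0$ the deficit is $n\ell$ and the cost is 0.

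*The number of replacements.* Each replacement in step 3 multiplies $|A|$ by at least $M/n=2^{g+1}$ and adds at most 2 to the cost. After $s$ replacements, $A\subseteq[L+sL']^n$. Since $L'\le L/(2n)$, this box has at most $2^sL^n$ points. Thus $gs$ is at most the input deficit, and
$$s\le4\ell g_{h-1}/g_h\le4\ell R.$$
This proves the claim about cost.

*A dense set of queries.* Consider $A$ and the lists $F_j$ on reaching step 4. Define
$$G=\bigl\{q\in\{0,1\}^n:\ |(A+2^jq)\setminus(A+2^jF_j)|\le|A|/n\ \text{ for all }j<\ell'\bigr\}.$$
Every list stopped short of $M$, so every member of $F$ lies in $G$.

The set $G$ can be reconstructed without knowing $F$. It suffices to give the replacements made in all phases so far, the translates chosen in earlier phases, and the current lists. There are at most $4p\ell R+\ell\le n^2$ lists in total. Each has $O(n^2\sqrt T)$ members, because $g\le g_1=\frac12\log T+b$. Each translate takes $O(n\ell)$ bits. The whole description therefore has $O(n^5\sqrt T)$ bits, which is $o(T/n^{5/4})$.

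Apply Lemma 1 once, to the collection of all sets with descriptions of this length. For every $F$ and every phase, it gives
$$\mu(G)\ge\frac1{4\sqrt n}-n^{-5/8}\ge\frac1n.$$

*Density in a smaller box.* Let $Y$ be uniform on $A$ and let $X_0,\dots,X_{\ell'-1}$ be uniform on $G$, all independent. The variable $Y+2^jX_j$ takes at most $2^n|A|$ values. With probability at least $1-1/n$ it lies in $A+2^jF_j$, which has at most $M|A|$ points. Conditioning on whether it does so bounds its entropy:
$$H(Y+2^jX_j)\le1+\log(M|A|)+\tfrac1n\cdot n\le H(Y)+g+b+3.$$

For $Z$ independent of $Y$, the increment $H(Y+Z)-H(Y)$ is the mutual information between $Z$ and $Y+Z$. It can only decrease when a further independent variable is added to $Y$ [14]. Hence $B=\sum_j2^jX_j$ satisfies
$$H(Y+B)\le\log|A|+\ell'(g+b+3).$$
Some point $y$ therefore has $\Pr[Y+B=y]\ge2^{-\ell'(g+b+3)}/|A|$.

Binary expansions are unique, so $B$ is uniform on $|G|^{\ell'}$ points of $[L']^n$. It follows that the box $y-[L']^n$ contains at least
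$$|G|^{\ell'}2^{-\ell'(g+b+3)}\ge(L')^n\,2^{-\ell'(g+2b+3)}$$
points of $A$. Since $g\ge b\ge3$, the output deficit is at most $4\ell g$. This completes the induction.

After $p$ phases the side of the box is $2^{7b}\ge n^7$, and $g_p\le b+1$. The stated bounds follow from $\ell=O(p\log n)$ and $R\log n=2c^*$. ∎

**Finding an equation:** Once the deficit is small, a few more queries make the patch almost invariant under multiples of every answered query. It remains disjoint from its own shifts in the direction of a safe individual. Fourier analysis turns these two facts into an equation.

**Lemma 3.** *Let $n>24$ and $1/n\le\eta\le1$. Suppose that $F\ne\emptyset$ has an $(L,d,r)$-patch with $L\ge n^7$, and that $\mathrm{cost}(e_i)>r+2d/\eta$ for all $i$ in a set $I$. Then some $\theta\in(\mathbb R/\mathbb Z)^n$ satisfies:*

*(i) $\|k\theta_i\|>6n^{-3}$ for all $i\in I$ and $k=1,\dots,n$;*

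*(ii) $\|\theta\cdot q\|\le n^{-4}$ for at least $(1-4\eta)|F|$ members $q$ of $F$.*

*Proof.* Let $A$ be the patch and let $K=n^4$. While some $q\in F$ and $\lambda\in\{1,\dots,K\}$ satisfy $|A\cup(A+\lambda q)|\ge(1+\eta)|A|$, replace $A$ by this union. Each replacement adds at most 1 to the cost and multiplies $|A|$ by at least $2^\eta$.

After $s$ replacements, $A$ lies in $[L+sK]^n$, which has at most $e^{s/n^2}L^n\le2^{s\eta/2}L^n$ points. Hence $s\le2d/\eta$. The final set satisfies
$$|A\cap(A+\lambda q)|\ge(1-\eta)|A|\qquad(q\in F,\ 1\le\lambda\le K),\tag2$$
and $A-A$ contains no nonzero multiple of $e_i$ for $i\in I$.

Write $\mathrm e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. Draw $\theta$ from the probability density $|\sum_{a\in A}\mathrm e(\theta\cdot a)|^2/|A|$. For every integer vector $v$, orthogonality gives
$$\mathbb E\,\mathrm e(\theta\cdot v)=|A\cap(A+v)|/|A|.$$
For $i\in I$, all nontrivial Fourier coefficients of the distribution of $\theta_i$ vanish, so $\theta_i$ is uniform. Thus (i) fails with probability at most $n^2\cdot12n^{-3}<1/2$.

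Let $S(\alpha)=\frac1K\sum_{\lambda=1}^K\cos(2\pi\lambda\alpha)$. We always have $S(\alpha)\le1$. If $\|\alpha\|>1/K$, summing the geometric series gives $S(\alpha)\le1/(2K\|\alpha\|)\le1/2$. By (2), $\mathbb E\,S(\theta\cdot q)\ge1-\eta$ for every $q\in F$. Therefore $\Pr[\|\theta\cdot q\|>1/K]\le2\eta$. By Markov's inequality, (ii) fails with probability at most $1/2$. Some $\theta$ satisfies both conditions. ∎

**Counting solutions:** The next lemma is Kleitman's induction [16], as used in groups by Juškevičius and Šemetulskis [13]. We include the proof because we need arcs in place of points.

**Lemma 4.** *Let $w>0$, and let $\theta_1,\dots,\theta_m\in\mathbb R/\mathbb Z$ satisfy $\|k\theta_i\|>kw$ for all $i$ and $k=1,\dots,m$. Then any closed arc of length $w$ contains $\sum_iq_i\theta_i$ for at most a $\sigma_m$ fraction of $q\in\{0,1\}^m$.*

*Proof.* Let $f(j,s)$ be the largest number of $q\in\{0,1\}^j$ for which $\sum_{i\le j}q_i\theta_i$ lies in a union of $s$ disjoint closed arcs of length $w$. Then $f(j,0)=0$ and $f(0,s)\le1$.

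Let $\mathcal S$ be such a family of arcs, with $1\le s\le m$ and $j\ge1$. Splitting on $q_j$, we count the sums of the first $j-1$ terms that lie in $\mathcal S$ and those that lie in $\mathcal S-\theta_j$.

Some arc of $\mathcal S-\theta_j$ misses every arc of $\mathcal S$. Otherwise each center $u$ of $\mathcal S$ would have a center $u'$ with $\|u-\theta_j-u'\|\le w$. Following $u\mapsto u'$ leads to a cycle of some length $k\le s$. Summing around the cycle gives $\|k\theta_j\|\le kw$, a contradiction.

Moving that arc from $\mathcal S-\theta_j$ to $\mathcal S$ shows that
$$f(j,s)\le f(j-1,s+1)+f(j-1,s-1).$$
Starting from $(m,1)$, we apply this inequality only with $s\le m$. So $f(m,1)$ is at most the number of $m$-step $\pm1$ walks that start at 1 and avoid 0. This number is $\binom m{\lfloor m/2\rfloor}$. ∎

*Proof of Theorem 1(b).* Let $I$ consist of $m$ individuals who are $c$-safe, and put $\eta=1/\log n$. We may assume that $|F|>\sigma_mT\ge T/(2\sqrt n)$. We first obtain a vector $\theta$ satisfying (i) and (ii).

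Suppose that $T\ge n^{20}$. Since $R\ge n^\gamma$, we have $p\le2/\gamma$. Lemma 2 gives a patch with $r=O(c^*/\gamma^2)$ and $2d/\eta=O(\gamma^{-1}\log^3n)=o(c^*)$. For a large enough absolute constant $C$, Lemma 3 applies.

Suppose that $T<n^{20}$. Taking $C\ge20$ gives $c>n$, so no $e_i$ with $i\in I$ lies in $\mathrm{span}\,F$. A generic $z$ orthogonal to $F$ then has $z_i\ne0$ for all $i\in I$. Take $\theta=\alpha z\bmod1$, with $\alpha$ uniform in a sufficiently long interval. Condition (ii) always holds. Each $\theta_i$ with $i\in I$ is nearly uniform, so (i) holds for some $\alpha$.

Now round each coordinate of $\theta$ to a multiple of $n^{-5}$, and call the result $\theta'$. By (ii), the set
$$G=\{q\in\{0,1\}^n:\|\theta'\cdot q\|\le2n^{-4}\}$$
contains at least $(1-4\eta)|F|$ of the queries. Every $q\in G$ has $\|\theta\cdot q\|\le3n^{-4}$. Fix the coordinates of $q$ outside $I$. By (i), Lemma 4 applies with $w=6n^{-4}$, so $\mu(G)\le\sigma_m$.

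There are only $n^{5n}\le2^{T/n^{5/4}}$ choices of $\theta'$. Lemma 1 therefore gives, simultaneously for all $F$ and $I$,
$$(1-4\eta)|F|\le(\sigma_m+n^{-5/8})T\le(1+2n^{-1/8})\,\sigma_mT.\qquad∎$$

## 4. STATELESS AUDITING

A stateless auditor keeps no log. It fixes a set $F\subseteq\{0,1\}^n$ and answers exactly the queries in $F$. Restrictions on query size are of this kind. A coalition of $c$ users, with one query each, may choose any $c$ members of $F$.

Here patches give an exact result. They show that any value determined by all the permitted queries is already determined by a few of them.

**Lemma 5.** *Suppose that $F$ has an $(L,d,r)$-patch with $L\ge4n$ and $d,r\ge1$. Then every $v\in\{0,1\}^n\cap\mathrm{span}\,F$ has cost at most $7rd$.*

*Proof.* Let $A$ be the patch. Following Chang [4], take a maximal sequence $v_1,\dots,v_t\in\{0,1\}^n$ for which the $2^t$ translates $A+\sum_{j\in J}v_j$ are pairwise disjoint. These translates lie in $[L+t]^n$, so
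$$2^{t-d}\le e^{nt/L}\le2^{t/2}.$$
Hence $t\le2d$. Let $V=\mathrm{span}\{v_1,\dots,v_t\}$. By maximality, every $u\in\{0,1\}^n$ lies in $V+(A-A)$. Choose $\pi(u)\in V$ with $\mathrm{cost}(u-\pi(u))\le r$.

Let $U$ be the span of the vectors of $V$ that have cost at most $3r$. It has a basis of at most $2d$ such vectors, so every vector of $U$ has cost at most $6rd$.

If $u_i=0$, then $\pi(u+e_i)-\pi(u)-\pi(e_i)$ lies in $V$ and has cost at most $3r$. It therefore lies in $U$, as does $\pi(0)$. Define a linear map on $\mathbb R^n$ by $\Lambda(u)=\sum_iu_i\pi(e_i)$. Induction on the support of $u$ gives
$$\pi(u)-\Lambda(u)\in U\qquad\text{for all }u\in\{0,1\}^n.$$

For $q\in F$, the vector $\pi(q)$ has cost at most $r+1$, so $\Lambda(q)\in U$. By linearity $\Lambda(v)\in U$, and hence $\pi(v)\in U$. Thus $\mathrm{cost}(v)\le r+6rd\le7rd$. ∎

**Theorem 2.** *Let $\ell=\lceil\log4n\rceil$ and $k\ge1$. If $F\subseteq\{0,1\}^n$ has $\mu(F)\ge2^{-k}$, then every 0–1 vector in the span of $F$ is spanned by at most $14k\ell^2$ members of $F$.*

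*Proof.* The sums $\sum_{j<\ell}2^jq^{(j)}$ with $q^{(j)}\in F$ are distinct. They form a $(2^\ell,k\ell,2\ell)$-patch, and Lemma 5 applies. ∎

Let $u(n,c)$ be the largest value of $\mu(F)$ over sets $F$ in which no $c$ members span a unit vector. This is the optimal utility of a stateless auditor against $c$ users with one query each.

**Theorem 3.** *If $c\ge7\lceil\log4n\rceil^3$, then $u(n,c)=\sigma_n$. For every $c\ge1$, we have $u(n,c)\ge c^{-c/2}/4$. In particular, $u(n,c)/\sigma_n\to\infty$ when $c\le\log n/\log\log n$.*

*Proof.* The balanced auditor gives $u(n,c)\ge\sigma_n$. Suppose that $\mu(F)>\sigma_n$. Then $F$ spans some $e_i$. Otherwise a generic vector orthogonal to $F$ would have no zero entry, contradicting Erdős's bound. Since $\sigma_n\ge2^{-\ell/2}$, Theorem 2 gives $\mathrm{cost}(e_i)\le7\ell^3$. This proves the first claim.

For the second, choose a prime $P$ with $c^{c/2}<P\le2c^{c/2}$. Let $z\in\{\pm1\}^n$ be the vector of the balanced auditor, and let $F=\{q:P\text{ divides }z\cdot q\}$. Two independent, identically distributed integers agree modulo $P$ with probability at least $1/P$. Hence $\mu(F)\ge1/(2P)$, where the factor 2 allows for odd $n$.

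Suppose that $j\le c$ linearly independent members of $F$ span $e_i$. By Cramer's rule and Hadamard's inequality, $De_i$ is an integer combination of them for some integer $D$ with $1\le D\le j^{j/2}<P$. Taking the inner product with $z$ shows that $P$ divides $D$, a contradiction.

Finally, $c^{c/2}=o(\sqrt n)$ when $c\le\log n/\log\log n$. ∎

Lemmas 2 and 5 give an exact statement for random queries as well. Let $n^{20}\le T\le2^n$. With probability $1-o(1)$, in every subfamily of at least $T/(4\sqrt n)$ queries, each individual is either safe from all users together or exposed to $O(c^*\log^5n)$ of them.

## 5. PERTURBATION

We now ask whether the same collapse occurs when answers may be noisy. Fix a workload $W\in\mathbb R^{T\times n}$, whose row $t$ is the query of user $t$. A mechanism $\mathcal M$ maps each $x\in\mathbb R^n$ to a random vector of $T$ answers. Its *error* is the supremum, over datasets and users, of the root mean squared error.

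Call $\mathcal M$ *$(\varepsilon,\delta,c)$-private* if the answers of every $c$ users are jointly $(\varepsilon,\delta)$-differentially private [9]. Here two datasets are neighbors if they differ by at most 1 in a single coordinate.

Let $\gamma_2(W)$ be the least product, over factorizations $W=UV$, of the largest Euclidean row norm of $U$ and the largest Euclidean column norm of $V$. Write $|W|_{\max}$ for the largest absolute entry of $W$. Define
$$\Gamma_c(W)=\min_{W=W'+W''}\Bigl(\gamma_2(W')+\sqrt c\,|W''|_{\max}\Bigr).$$

**Theorem 4.** *Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/20$. The optimal error of an $(\varepsilon,\delta,c)$-private mechanism for $W$ on $\mathbb R^n$ is at least $\Gamma_c(W)/(24\varepsilon)$ and at most $O(\Gamma_c(W)\sqrt{\log(1/\delta)}/\varepsilon)$.*

*Proof.* For the upper bound, take an optimal decomposition $W=UV+W''$ in which the columns of $V$ have norm at most 1. Output
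$$U(Vx+\xi)+(W''x+\xi').$$
Here $\xi$ and $\xi'$ have independent centered Gaussian coordinates, with standard deviations $\rho$ and $\rho\sqrt c\,|W''|_{\max}$ respectively. A coalition's view is a function of $Vx+\xi$ and of $c$ coordinates of $W''x+\xi'$. After rescaling, these form a Gaussian mechanism with sensitivity at most $\sqrt2$ and standard deviation $\rho$. So $\rho=O(\sqrt{\log(1/\delta)}/\varepsilon)$ suffices [9], and the error is at most $\rho\,\Gamma_c(W)$.

For the lower bound, let $\mathcal M$ have error $s$, and put $h=\lfloor1/\varepsilon\rfloor$. As in [3, 10], we average over datasets and examine the second moments of the noise. Draw $x$ uniformly from $[10h]^n$, and set $Z=\mathcal M(x)-Wx$ and $\Sigma=\mathbb E\,ZZ^{\top}$. The diagonal entries of $\Sigma$ are at most $s^2$.

Fix a column $w=We_i$ and a vector $y$ with at most $c$ nonzero entries. Put $\tau=\sqrt{y^\top\Sigma y}$, so that $\Pr[|y\cdot Z|\le3\tau]\ge8/9$. Let $Z'=\mathcal M(x+he_i)-Wx$. Applying the privacy guarantee $h$ times gives
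$$\Pr[|y\cdot Z'|\le3\tau]\ge\frac8{9e}-h\delta>0.27.$$
The distribution of $Z'$ is within total variation distance $1/10$ of that of $Z+hw$. Hence $|y\cdot(Z+hw)|\le3\tau$ with probability greater than $1/9$, and this event meets the event $|y\cdot Z|\le3\tau$. Therefore
$$|y\cdot w|\le6\tau/h\le12\varepsilon\sqrt{y^\top\Sigma y}.\tag3$$

We remove the restriction on $y$ by Maurey's sampling argument [20]. Let $\|y\|_1=1$. Let $\hat y$ be the average of $c$ independent vectors, each equal to $\mathrm{sign}(y_t)e_t$ with probability $|y_t|$. Then $\mathbb E\hat y=y$ and $\mathbb E\,\hat y^\top\Sigma\hat y\le y^\top\Sigma y+s^2/c$. Apply (3) to $\hat y$ and take expectations. By homogeneity, every $y$ satisfies
$$y\cdot w\le12\varepsilon\bigl(\|\Sigma^{1/2}y\|_2+s\|y\|_1/\sqrt c\bigr).$$
By convex separation, $w=12\varepsilon(\Sigma^{1/2}a+a')$ for some $a,a'$ with $\|a\|_2\le1$ and $\|a'\|_\infty\le s/\sqrt c$. The rows of $\Sigma^{1/2}$ have norm at most $s$. Decomposing every column in this way gives $\Gamma_c(W)\le24\varepsilon s$. ∎

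Thus one layer of shared noise and one layer of independent noise are always near optimal. Moreover, multiplying $c$ by $k$ multiplies $\Gamma_c(W)$ by at most $\sqrt k$. For fixed privacy parameters, a constant factor in the coalition size costs only a constant factor in error. With exact answers, by Theorem 1, it can cost a factor of order $\sqrt n$ in utility.

## 6. DISCUSSION AND FUTURE WORK

For uniformly random sum queries in the range of Theorem 1, the concern raised in [19] is justified below the threshold, where pooling all users causes nearly every query to be denied needlessly. Above the threshold, pooling costs asymptotically nothing. When $T$ is polynomial in $n$, the threshold is a constant fraction of $n$, so a credible bound on coalition size is very valuable. To a stateless auditor, such a bound is worth something only if it is at most polylogarithmic.

Two quantitative gaps remain. Theorem 1 leaves a window of constant ratio, and we do not know whether the transition is sharper. For stateless auditors, the critical coalition size lies between $\log n/\log\log n$ and $O(\log^3n)$.

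Our auditing results use the uniform distribution on queries, and range or subcube queries may behave differently. The impossibility results apply to every notion of privacy that forbids full disclosure, but partial disclosure may set in with smaller coalitions. Finally, the cost of finding a compromising coalition, whether for the auditor or for the attacker, is a separate question that we have not addressed.
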